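\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hol}{\overline{\mathrm{H\ddot{o}l}}}

\title{\bf Near-Optimal Online Learning for Every Sequence\\ and Every Notion of Local Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

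\begin{document}
\maketitle

\begin{abstract}
Average smoothness replaces the H\"older constant of a function by the mean of its local slopes under the data distribution. We show that a learner needs neither a distribution nor a commitment to any particular way of averaging.

We give a deterministic, parameter-free, polynomial-time algorithm for online regression against an adversary in an arbitrary metric space. On every sequence of $n$ instances, and for every class defined by upper bounds on local moduli of continuity, its regret is within a factor $O(\log^{3/2}n)$ of the best guarantee available to a learner that is told the sequence and the class in advance. A factor $\Omega(\sqrt{\log n})$ is unavoidable. The proof identifies an explicit nearest-neighbor functional of a single function. Up to logarithms, it bounds the regret against that function from above, and the minimax regret of every smoothness class containing it from below.

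For average H\"older classes, a second algorithm attains the worst-case minimax regret of every totally bounded metric space up to a universal constant. This shows that adversarial data are no harder than i.i.d.\ data for these classes.
\end{abstract}

\section{Introduction}

How hard it is to compete with a function ought to depend on how much it varies near the data. The Lipschitz and H\"older seminorms measure this crudely, since one steep region determines them. Finer measures include probabilistic Lipschitzness \citep{urner13}, smoothness relative to the mass of balls \citep{chaudhuri14}, and the \emph{average smoothness} of \citet{ashlagi21}, which is the mean of the local slope under the marginal distribution.

For functions of average $\beta$-H\"older smoothness $H$ on a $d$-dimensional space, \citet{hkk23a} showed that the realizable minimax risk is $H^{d/(d+\beta)}n^{-\beta/(d+\beta)}$ up to logarithms. \citet{hkk23b} then obtained agnostic excess risk $\widetilde O(H^{d/(d+2\beta)}n^{-\beta/(d+2\beta)})$ in polynomial time. This theory has three limitations. It requires independent samples. It measures the function on the data, but measures the space by worst-case covering numbers. Finally, it rests on a choice: one could equally use a weak mean of the slopes, another moment, a quantile, or an exponent that varies with location. Each choice gives a new class and seems to call for a new learner. We ask whether there is a \emph{best} notion of effective smoothness, and whether one learner can exploit it on arbitrary data.

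The setting for arbitrary data is online regression. Worst-case H\"older classes are well understood there \citep{hazan07,rakhlin15,gaillard15,cesa17}. The works closest to ours obtain local adaptivity. \citet{kuzborskij20} compete with prunings of a hierarchical net, and so adapt to local Lipschitz constants or to local dimension. \citet{liautaud25a,liautaud25b} combine parameter-free updates with chaining trees and wavelets, and adapt to local H\"older and Besov regularity on Euclidean domains. These works do not treat average-smooth classes, and do not establish optimality on individual sequences. Regret bounds in terms of the Rademacher complexity of the observed sequence were developed by \citet{foster17}, for a class that is fixed in advance and satisfies a martingale decoupling inequality. An average-smooth class is not fixed in advance, since membership depends on instances that have yet to arrive. It can also contain discontinuous functions such as thresholds, the standard obstruction to online learning \citep{littlestone88}.

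\subsection{Our contributions}

We call a class a \emph{smoothness class} if, along with any function, it contains all functions whose modulus of continuity is no larger at every point and scale (Definition~\ref{def: class}). All the choices listed above give such classes.

\begin{itemize}
\item \textbf{One learner for all smoothness classes (Theorems~\ref{thm: upper}--\ref{thm: main}).}
We define a complexity $\Ccal(f)$ for each function and each sequence. An efficient algorithm with no parameters has regret $O(\sqrt{\log n})\,\Ccal(f)$ against all $f$ simultaneously. Conversely, every smoothness class containing $f$ forces regret $\Omega(\Ccal(f)/\log n)$ on that same sequence. The algorithm is therefore optimal up to $O(\log^{3/2}n)$ for every metric space, sequence and smoothness class. The constants are universal, and no doubling or boundedness assumption is made.

\item \textbf{The price of adaptation (Theorem~\ref{thm: price}).}
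The factor $\sqrt{\log n}$ in the regret bound is necessary, even on the unit interval.

\item \textbf{Minimax regret for average smoothness (Theorem~\ref{thm: minimax}).}
We determine the worst-case regret of average H\"older classes up to universal constants. It has the same order as $n$ times the i.i.d.\ minimax excess risk. On $[0,1]^d$ it is $\Theta((nH)^{d/(d+\beta)})$, so the known realizable i.i.d.\ rate survives adversarial instances and labels.
\end{itemize}

\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a metric space. In round $t=1,\dots,n$ an adversary reveals $x_t\in\Omega$, the learner predicts $\widehat y_t\in[0,1]$, and the adversary reveals $y_t\in[0,1]$. The regret against $f:\Omega\to[0,1]$ is
\[
\Reg(f):=\sum_{t=1}^n|\widehat y_t-y_t|-\sum_{t=1}^n|f(x_t)-y_t|~.
\]
We write $\mu_n$ for the empirical measure of $x_1,\dots,x_n$. In statements about i.i.d.\ data, $\Omega$ is separable, functions are Borel, $\Dcal$ is a distribution on $\Omega\times[0,1]$ with marginal $\mu$, and $L_\Dcal(f):=\E|f(X)-Y|$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. We assume $n\ge2$.

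\paragraph{Metric notions.}
$B(x,r)$ is a closed ball, and $\Ncal_\Omega(r)$ is the least number of balls of radius $r$ that cover $\Omega$. Let $\rho_k(t)$ be the distance from $x_t$ to its $k$-th nearest neighbor among $x_1,\dots,x_{t-1}$, counted with multiplicity. For $k\ge t$ set $\rho_k(t):=\infty$.

\paragraph{The informed learner.}
Fix the instances and a class $\Fcal\subseteq[0,1]^\Omega$. With independent uniform signs $\eps_t$, put
\[
\Rad(\Fcal):=\E\sup_{g\in\Fcal}\sum_{t=1}^n\eps_tg(x_t)~.
\]
If $y_t=(1+\eps_t)/2$, every learner has expected loss $n/2$, while $|g(x_t)-y_t|=y_t-\eps_tg(x_t)$. Hence $\E\sup_{g\in\Fcal}\Reg(g)=\Rad(\Fcal)$. So no learner can guarantee regret below $\Rad(\Fcal)$, even if it knows $\Fcal$ and all the instances beforehand \citep[cf.][Chapter 8]{cesa06}. This is our benchmark.

\subsection{Local smoothness}

For $\beta\in(0,1]$, the local slope and the average-smooth class of \citet{ashlagi21} and \citet{hkk23a} are
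\[
\Lambda_f^\beta(x):=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta}~,\qquad
\Hol^\beta_H(\Omega,\mu):=\Big\{f:\Omega\to[0,1]~:~\int\Lambda_f^\beta\,d\mu\le H\Big\}~.
\]
Online, we take $\mu=\mu_n$. To avoid choosing an exponent, define the \emph{local modulus}
\[
\omega_f(x,r):=\sup_{y\ne x}|f(x)-f(y)|\min\Big\{1,\frac{r}{\rho(x,y)}\Big\}\qquad(0\le r<\infty)~,
\]
with the convention $\omega_f(x,\infty):=1$. This is the usual modulus of continuity at $x$, regularized so that $\omega_f(x,r)$ is nondecreasing and $\omega_f(x,r)/r$ is nonincreasing in $r$. It determines all the slopes, since $\Lambda_f^\beta(x)=\sup_{r>0}\omega_f(x,r)/r^\beta$.

\begin{definition}\label{def: class}
Let $\Scal_f$ be the set of all $g:\Omega\to[0,1]$ with $\omega_g(x,r)\le\omega_f(x,r)$ for every $x$ and $r$. A nonempty class $\Fcal\subseteq[0,1]^\Omega$ is a \emph{smoothness class} if $\Scal_f\subseteq\Fcal$ for every $f\in\Fcal$.
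\end{definition}

Worst-case, average and weak-average H\"older classes are smoothness classes. So are the classes obtained by bounding any moment of the slope, or its tail as in probabilistic Lipschitzness. One may also let $\beta$ depend on $x$, replace $r^\beta$ by a concave modulus, and take unions and intersections. The definition concerns first-order smoothness only, and does not cover constraints on higher derivatives.

\section{One learner for all smoothness classes}

Define the complexity of $f$ on the sequence $x_1,\dots,x_n$ by
\begin{equation}\label{eq: C}
\Ccal(f):=\sum_{t=1}^n\sum_{k=1}^\infty\frac{\omega_f(x_t,\rho_k(t))}{k^{3/2}}~.
\end{equation}
A dyadic block of values of $k$ contributes roughly the bias of a $k$-nearest-neighbor average times its noise level $k^{-1/2}$. The terms with $k\ge t$ add up to $\Theta(\sqrt n)$.

\begin{theorem}\label{thm: upper}
Algorithm~\ref{alg: main} is deterministic, has no parameters, and takes $O(t^2)$ arithmetic operations in round $t$. In any metric space, for every sequence $(x_t,y_t)_{t=1}^n$ and every $f:\Omega\to[0,1]$, it satisfies
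\[
\Reg(f)\lesssim\sqrt{\log n}\cdot\Ccal(f)~.
\]
\end{theorem}

The next theorem shows that no smoothness class containing $f$ can yield a substantially better bound.

\begin{theorem}\label{thm: lower}
In any metric space, for every sequence $x_1,\dots,x_n$ and every $f:\Omega\to[0,1]$,
\[
\frac{\Ccal(f)}{\log n}\lesssim\Rad(\Scal_f)\lesssim\Ccal(f)~.
\]
\end{theorem}

If $\Fcal$ is a smoothness class and $f\in\Fcal$, then $\Rad(\Scal_f)\le\Rad(\Fcal)$. The two theorems therefore combine to give our main result.

\begin{theorem}\label{thm: main}
In any metric space, for every sequence $(x_t,y_t)_{t=1}^n$ and every smoothness class $\Fcal$, which may depend on the whole sequence, Algorithm~\ref{alg: main} satisfies
\[
\sup_{f\in\Fcal}\Reg(f)\lesssim\log^{3/2}n\cdot\Rad(\Fcal)~.
\]
\end{theorem}

Some loss relative to the informed learner is unavoidable.

\begin{theorem}\label{thm: price}
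Let $\Omega=[0,1]$ and let $n$ be a sufficiently large perfect square. There are a random sequence $(x_t,y_t)_{t=1}^n$ and a threshold function $f$ determined by it such that every learner has
\[
\E\,\Reg(f)\gtrsim\sqrt{\log n}\cdot\E\,\Ccal(f)\gtrsim\sqrt{\log n}\cdot\E\,\Rad(\Scal_f)~.
\]
\end{theorem}

Thus the logarithmic factor in Theorem~\ref{thm: upper} is optimal. The best possible factor in Theorem~\ref{thm: main} lies between $\log^{1/2}n$ and $\log^{3/2}n$, and we do not determine it.

For i.i.d.\ data, Theorem~\ref{thm: upper} gives an oracle inequality over all functions.

\begin{corollary}\label{cor: iid}
Given $n$ independent examples from $\Dcal$, let $\widehat f$ be the prediction rule of Algorithm~\ref{alg: main} in a uniformly random round. Write $p_f(x,a):=\mu\{y:\omega_f(x,\rho(x,y))\le a\}$. Then for every $f:\Omega\to[0,1]$,
\[
\E L_\Dcal(\widehat f)-L_\Dcal(f)\lesssim\sqrt{\log n}\int_0^1\E_{X\sim\mu}\min\Big\{1,\frac1{\sqrt{n\,p_f(X,a)}}\Big\}\,da~.
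\]
\end{corollary}

\begin{remark}[Doubling metrics]
Suppose $\Ncal_\Omega(r)=O(r^{-d})$ for $r\le1$, and let $f\in\Hol_H^\beta(\Omega,\mu_n)$ with $H\ge1$ and $\beta<d$. In each ball of radius $r$, only the first $k$ instances can have $\rho_k(t)>2r$. Hence
\[
\sum_t\omega_f(x_t,\rho_k(t))\le\min\big\{n,~nH(2r)^\beta+k\Ncal_\Omega(r)\big\}~.
\]
Optimizing $r$ for each $k$ gives $\Reg(f)=O\big(\sqrt{\log n}\,(nH)^{d/(d+\beta)}\big)$, without knowledge of $H,\beta$ or $d$. Favorable data give more. If $\mu(B(x,r))\gtrsim r^d$ for all $x$ and $r\le1$, and $d>2\beta$, then Corollary~\ref{cor: iid} bounds the excess risk over $\Hol^\beta_H(\Omega,\mu)$ by $O(\sqrt{\log n}\,Hn^{-\beta/d})$. The constants in this remark depend on $d$ and $\beta$.
\end{remark}

\begin{remark}[Empirical smoothness]
The algorithm only compares distances between observed instances. We may therefore take $\Omega=\{x_1,\dots,x_n\}$ in hindsight, which can only decrease $\omega_f$. The average slope then becomes the empirical smoothness of \citet{hkk23a}.
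\end{remark}

\begin{remark}[Other losses]
Theorem~\ref{thm: upper} holds for any convex $1$-Lipschitz losses on $[0,1]$. Extend each loss to $\mathbb R$ with slope $-1$ on the left and $+1$ on the right, and use a subgradient in place of the sign $\xi_t$ in the algorithm. Our lower bounds are for the absolute loss.
\end{remark}

We now outline the proofs, which appear in Section~\ref{sec: proofs}. Each function $f$ induces a pseudometric $\Delta$ whose $1$-Lipschitz functions form exactly the class $\Scal_f$. The learner does not know $\Delta$. However, $\Delta$ ranks the neighbors of every point as $\rho$ does, up to a constant factor in distance. A construction that uses only these ranks therefore serves all $f$ at once.

We write $f(x_t)$ as a telescoping sum of iterated averages over larger and larger sets of neighbors, in the manner of a Laplacian pyramid \citep{burt83}. Each coefficient is learned separately. The difficulty is that neighbor lists become stale as the adversary adds points, while each refresh creates a new coefficient to learn. We refresh a list once it has carried a unit of mass. This limits the use of any stale list, and the mass it carried pays for its replacement. For the converse, a greedy packing in $\Delta$ produces many independent bumps inside $\Scal_f$.

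\section{Minimax regret for average smoothness}

For the worst case over sequences, with $\beta$ and $H$ given, all logarithms can be removed. Let $V_n$ be the minimax value of $\sup\{\Reg(f):f\in\Hol^\beta_H(\Omega,\mu_n)\}$ in the online game. Its i.i.d.\ counterpart is
\[
E_n:=\inf_{\widehat f}\sup_{\Dcal}\Big(\E L_\Dcal(\widehat f)-\inf_{f\in\Hol^\beta_H(\Omega,\mu)}L_\Dcal(f)\Big)~,
\]
where $\widehat f$ is computed from $n$ examples. For $s\in(0,1]$, a \emph{weighted $s$-packing} is a finite family of points $a_i\in\Omega$ and radii $r_i\in[s,1]$ with $H\rho(a_i,a_l)^\beta\ge\max\{r_i,r_l\}$ for all $i\ne l$. Let $P(s)$ be the supremum of $\sum_ir_i$ over such families. Then $P$ is nonincreasing and $P\ge1$.

\begin{theorem}\label{thm: minimax}
Let $(\Omega,\rho)$ be totally bounded, let $\beta\in(0,1]$, and suppose $H\,\mathrm{diam}(\Omega)^\beta\ge1$. Then
\[
V_n~\asymp~nE_n~\asymp~R_n:=\min\Big\{n,~\inf_{n^{-1/2}\le s\le1}\Big(ns+\frac{P(s)}s\Big)\Big\}~.
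\]
Moreover, given $\beta,H$ and $s\in[n^{-1/2},1]$, a deterministic algorithm with $O(n\log n)$ operations per round satisfies, for every sequence and every $f:\Omega\to[0,1]$,
\begin{equation}\label{eq: lagrange}
\Reg(f)\lesssim\frac{P(s)}s+s\sum_{t=1}^n\Big(1+\frac{\Lambda_f^\beta(x_t)}H\Big)~.
\end{equation}
\end{theorem}

\begin{remark}[Euclidean domains]
For $\Omega=[0,1]^d$ and $H\ge1$, a volume comparison gives $P(s)\asymp s(H/s)^{d/\beta}$. Hence, for $1\le H\le n^{\beta/d}$,
\[
V_n\asymp(nH)^{d/(d+\beta)}~,
\]
with constants depending only on $d$. No logarithm appears even in the critical case $d=\beta=1$. Dividing by $n$ gives an expected excess risk that is polynomially smaller than the bound of \citet{hkk23b}.
\end{remark}

The algorithm for Theorem~\ref{thm: minimax} competes with the prunings of a cover tree \citep{beygelzimer06}, in the tradition of \citet{helmbold97} and \citet{kuzborskij20}. Two features remove the logarithms. Every node starts by deferring entirely to its children, so only the leaves of a pruning incur an initialization cost. In addition, the leaves of the prunings we need split into two weighted packings, however many scales they occupy.

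\section{Proofs}\label{sec: proofs}

\subsection{The pseudometric of a function}

Fix $f$, and define the pseudometric $\Delta(x,y):=\sup_{g\in\Scal_f}|g(x)-g(y)|\le1$.

\begin{lemma}\label{lem: metric}
A function $g:\Omega\to[0,1]$ lies in $\Scal_f$ if and only if it is $1$-Lipschitz for $\Delta$. Moreover,
\[
\tfrac16\,\omega_f(x,\rho(x,y))\le\Delta(x,y)\le\omega_f(x,\rho(x,y))~.
\]
In particular, $\rho(x,y)\le\rho(x,z)$ implies $\Delta(x,y)\le6\Delta(x,z)$.
\end{lemma}

\begin{proof}
First, $g\in\Scal_f$ if and only if
\begin{equation}\label{eq: member}
|g(x)-g(y)|\le\omega_f(x,\rho(x,y))\qquad\text{for all }x,y~.
\end{equation}
Necessity holds because $|g(x)-g(y)|\le\omega_g(x,\rho(x,y))$. Sufficiency holds because the two monotonicity properties give $\omega_f(x,e)\min\{1,r/e\}\le\omega_f(x,r)$ for all $e>0$. This proves the upper bound on $\Delta$ and the Lipschitz characterization.

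Next we show that for $x,u\in\Omega$, $r>0$ and $R:=r+\rho(x,u)$,
\begin{equation}\label{eq: shift}
\omega_f(x,r)\le2\,\omega_f(u,R)~.
\end{equation}
For $z\notin\{x,u\}$ we have $\min\{1,r/\rho(x,z)\}\le\min\{1,R/\rho(u,z)\}$. Indeed, if $\rho(x,z)\le r$ then $\rho(u,z)\le R$, and otherwise $r/\rho(x,z)\le R/(\rho(x,z)+\rho(x,u))$. Now \eqref{eq: shift} follows from $|f(x)-f(z)|\le|f(u)-f(x)|+|f(u)-f(z)|$ and $\rho(x,u)\le R$.

Finally, let $r=\rho(x,y)>0$ and $g(z):=\frac16\omega_f(x,r)\min\{1,\rho(x,z)/r\}$. Suppose $g(u)\ne g(v)$, and put $e=\rho(u,v)$. One of $u,v$ is within distance $r$ of $x$, so $\rho(x,u)\le r+e$. By \eqref{eq: shift},
\[
|g(u)-g(v)|\le\tfrac13\,\omega_f(u,2r+e)\min\{1,e/r\}
\le\omega_f(u,e)\,\frac{2r+e}{3e}\min\{1,e/r\}\le\omega_f(u,e)~.
\]
Thus $g\in\Scal_f$ by \eqref{eq: member}, and $\Delta(x,y)\ge g(y)-g(x)=\frac16\omega_f(x,r)$.
\end{proof}

We also need an integral form of $\Ccal(f)$. Let $z_1,\dots,z_{t-1}\in[0,1]$ have increasing rearrangement $z_{(k)}$, and put $z_{(k)}=1$ for $k\ge t$. For $a<1$, we have $z_{(k)}>a$ exactly when $k\ge1+\#\{i:z_i\le a\}$. Since $\sum_{k\ge m}k^{-3/2}\le3/\sqrt m$,
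\begin{equation}\label{eq: layer}
\sum_{k\ge1}k^{-3/2}z_{(k)}\le3\int_0^1\big(1+\#\{i:z_i\le a\}\big)^{-1/2}da~.
\end{equation}
Define
\[
m_t(a):=\#\{i\le t:\Delta(x_t,x_i)\le a\}~,\qquad F(a):=\sum_{t=1}^nm_t(a)^{-1/2}~.
\]
With $z_i=\Delta(x_t,x_i)$, Lemma~\ref{lem: metric} gives $\omega_f(x_t,\rho_k(t))\le6z_{(k)}$. Therefore
\begin{equation}\label{eq: C by F}
\Ccal(f)\le18\int_0^1F(a)\,da~.
\end{equation}
If the rounds are partitioned into sets $Q$ of $\Delta$-diameter at most $a$, then the $i$-th round of each set has $m_t(a)\ge i$. Hence
\begin{equation}\label{eq: partition}
F(a)\le2\sum_Q\sqrt{|Q|}~.
\end{equation}

\subsection{Proof of Theorem~\ref{thm: upper}}

Let $k_j:=256^j$. The algorithm creates \emph{nodes}, numbered $v=1,2,\dots$ in order of creation. Node $v$ sits at a pair $(i,j)$, where $i$ is the index of an instance and $j=j(v)\ge0$ is a level. It has a fixed list $N(v)$ of indices and a rate $\gamma_v:=\sqrt{k_j\log(v+1)}$. At most one node is live at each pair. In round $t$, node $v$ receives a mass $\phi_v(t)$, which is zero unless the algorithm sets it. The \emph{load} of a node is the total mass it has received.

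\begin{algorithm}[ht]
\caption{Nearest-neighbor pyramid, round $t$}\label{alg: main}
\begin{algorithmic}[1]
\STATE Receive $x_t$. Let $q_0$ be the unit mass on the index $t$.
\FOR{$j=0,1,\dots$, as long as $q_j\ne0$}
\STATE Set $q_{j+1}:=0$.
\FOR{each index $i$ with $q_j(i)>0$}
\STATE If $(i,j)$ has no live node, create one. Its list consists of the $k_{j+1}$ indices in $\{1,\dots,t\}$ nearest to $x_i$, with ties broken by index. The list is empty if $t<k_{j+1}$.
\STATE For the live node $v$ at $(i,j)$, set $\phi_v(t):=q_j(i)$, and add $\phi_v(t)/k_{j+1}$ to $q_{j+1}(l)$ for each $l\in N(v)$.
\ENDFOR
\ENDFOR
\STATE For each live node $v$, let
\[
S_v:=-\gamma_v\sum_{u<t}\xi_u\phi_v(u)~,\qquad
\Phi_v:=\frac{\cosh S_v}{(v+1)^2\prod_{u<t}\cosh(\gamma_v\phi_v(u))}~,
\]
and $p_v(t):=\Phi_v\tanh(S_v)\tanh(\gamma_v\phi_v(t))$. For all other nodes $p_v(t):=0$.
\STATE Predict $\widetilde y_t:=\sum_vp_v(t)$, clipped to $[0,1]$. Receive $y_t$ and set $\xi_t:=\mathrm{sign}(\widetilde y_t-y_t)$.
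\STATE Retire every node whose load is at least $1$.
\end{algorithmic}
\end{algorithm}

The masses do not depend on the labels. Each $q_j$ has total mass at most $1$, so each entry of $q_j$ is at most $1/k_j$. Loads never exceed $2$. It follows that
\begin{equation}\label{eq: energy}
\sum_t\phi_v(t)^2\le2/k_{j(v)}~.
\end{equation}
Only levels with $k_j\le n$ are used. Each has at most $n$ live nodes and $n$ retired nodes, so there are at most $2n^2$ nodes in all. In round $t$, keeping a sorted neighbor list for every instance costs $O(t^2)$ operations. Passing the masses costs $O(t\sum_{j:k_j\le t}k_j)=O(t^2)$, and $S_v,\Phi_v$ are updated incrementally. This proves the running time.

The main step is to show that smooth functions have cheap expansions in the masses.

\begin{proposition}\label{prop: expansion}
For every $f$ there are numbers $c_v\in[0,1]$ with $\sum_vc_v/\sqrt{k_{j(v)}}\le960\,\Ccal(f)$, such that every $g\in\Scal_f$ can be written as
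\[
g(x_t)=\sum_v\theta_v\phi_v(t)\quad\text{for all }t\le n,\qquad\text{with }|\theta_v|\le c_v~.
\]
\end{proposition}

\begin{proof}
For a node $v$ at $(i,j)$, put
\[
\theta_v:=g(x_i)-\frac1{k_{j+1}}\sum_{l\in N(v)}g(x_l)~,\qquad c_v:=\max_{l\in N(v)}\Delta(x_i,x_l)~,
\]
with $c_v:=1$ if the list is empty. Then $|\theta_v|\le c_v$. Write $q_j^t$ for the vector $q_j$ of round $t$. The nodes of level $j$ contribute $\sum_iq^t_j(i)g(x_i)-\sum_lq^t_{j+1}(l)g(x_l)$ to $\sum_v\theta_v\phi_v(t)$, and these differences telescope to $g(x_t)$.

To bound the $c_v$, let $w_j(t):=\omega_f(x_t,\rho_{k_j}(t))$ and define
\[
W_j:=\sum_tw_j(t)~,\qquad T_j:=\sum_{v:\,j(v)=j}c_v~,\qquad D_j:=\sum_t\sum_iq_j^t(i)\,\Delta(x_t,x_i)~.
\]
We claim that if a node $v$ at $(i,j)$ is created in round $t$ or later, then
\begin{equation}\label{eq: fresh}
c_v\le6\big(\Delta(x_i,x_t)+w_{j+1}(t)\big)~.
\end{equation}
If $k_{j+1}\ge t$, then $w_{j+1}(t)=1$ and the claim is trivial. Otherwise, consider the $k_{j+1}$ nearest predecessors of $x_t$, and let $x_{l'}$ be the one farthest from $x_i$ in the metric $\rho$. All of them were available when $v$ was created. So $N(v)$ is nonempty, and $\rho(x_i,x_l)\le\rho(x_i,x_{l'})$ for each $l\in N(v)$. Lemma~\ref{lem: metric} gives $\Delta(x_i,x_l)\le6\Delta(x_i,x_{l'})$ and $\Delta(x_t,x_{l'})\le w_{j+1}(t)$, which proves \eqref{eq: fresh}.

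For the first node at $(i,j)$, take $t=i$ to get $c_v\le6w_{j+1}(i)$. Any later node $v$ at $(i,j)$ has an immediate predecessor $v'$ at that pair, which retired with load at least $1$ before $v$ was created. Multiplying \eqref{eq: fresh} by $\phi_{v'}(t)$ and summing over $t$ gives
\[
c_v\le6\sum_t\phi_{v'}(t)\big(\Delta(x_i,x_t)+w_{j+1}(t)\big)~.
\]
Each node has at most one successor, so summing over level $j$ yields
\[
T_j\le6D_j+12W_{j+1}~.
\]
Node $v$ moves a total mass of at most $2$ through a $\Delta$-distance of at most $c_v$. By the triangle inequality,
\[
D_{j+1}\le D_j+2T_j\le13D_j+24W_{j+1}~.
\]
Let $W:=\sum_{j\ge1}16^{-j}W_j$ and $D:=\sum_{j\ge0}16^{-j}D_j<\infty$. Since $D_0=0$, the last display gives $D\le\frac{13}{16}D+24W$, that is, $D\le128W$. Hence
\[
\sum_v\frac{c_v}{\sqrt{k_{j(v)}}}=\sum_{j\ge0}16^{-j}T_j\le6D+192W\le960W~.
\]
Finally $W\le\Ccal(f)$, because $\omega_f(x_t,\rho_k(t))$ is nondecreasing in $k$ and $\sum_{k_j\le k<k_{j+1}}k^{-3/2}\ge16^{-j}$.
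\end{proof}

The coefficients are learned by a potential argument of the kind standard in parameter-free online learning \citep{mcmahan14,orabona16}.

\begin{lemma}\label{lem: bet}
For every node $v$ and every $\theta\in[-1,1]$,
\[
\sum_t\xi_t\big(p_v(t)-\theta\phi_v(t)\big)\le\frac1{(v+1)^2}+3|\theta|\sqrt{\frac{\log(v+1)}{k_{j(v)}}}~.
\]
\end{lemma}

\begin{proof}
For $|\xi|\le1$, convexity gives $\cosh(S-\xi b)\le\cosh S\cosh b-\xi\sinh S\sinh b$. Taking $b=\gamma_v\phi_v(t)$, we see that round $t$ increases $\Phi_v$ by at most $-\xi_tp_v(t)$. Let $S$ and $\Phi$ be the final values of $S_v$ and $\Phi_v$, and let $c=|\theta|/\gamma_v$. The left-hand side of the lemma is then at most $(v+1)^{-2}-\Phi+c|S|$.

By \eqref{eq: energy} and $\cosh b\le e^{b^2/2}$, the product in the definition of $\Phi$ is at most $v+1$. So $\Phi\ge e^z/2$ for $z:=|S|-3\log(v+1)$. Since $0\le c\le1/\sqrt{\log2}<e/2$, we have $cz\le e^z/2$. Thus $c|S|-\Phi\le3c\log(v+1)$, which is the claim.
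\end{proof}

Clipping does not increase the loss. By convexity,
\begin{equation}\label{eq: linearize}
\Reg(f)\le\sum_t\xi_t\big(\widetilde y_t-f(x_t)\big)~.
\end{equation}
Expand $f$ by Proposition~\ref{prop: expansion} and apply Lemma~\ref{lem: bet} to each node. This gives
\[
\Reg(f)\le1+2880\sqrt{\log(2n^2+1)}\;\Ccal(f)~,
\]
and the theorem follows since $\Ccal(f)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm: lower}}

By Proposition~\ref{prop: expansion} and \eqref{eq: energy},
\[
\Rad(\Scal_f)\le\sum_vc_v\,\E\Big|\sum_t\eps_t\phi_v(t)\Big|\le\sum_vc_v\sqrt{2/k_{j(v)}}\lesssim\Ccal(f)~.
\]
For the converse we use sums of square roots of cell sizes, which are familiar from the study of empirical Wasserstein distances \citep{dudley69,weed19}. Write $\Rad=\Rad(\Scal_f)$ and $\Gamma:=\sup_{0<a\le1}aF(a)\in[1,n]$. We will show that $\Gamma\le768\,\Rad$.

Fix $r\in(0,1/2]$, and let $M(t):=\#\{i\le n:\Delta(x_t,x_i)\le r/4\}$. Starting from the set of all rounds, repeatedly select a remaining round $b$ with the largest $M(b)$, and remove the set $Q_b$ of remaining rounds $t$ with $\Delta(x_b,x_t)\le r$. The selected instances are more than $r$ apart in $\Delta$. Hence the functions
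\[
\psi_b(x):=\min\big\{r/4,~(r/2-\Delta(x,x_b))_+\big\}
\]
have disjoint supports. The sum of any subfamily is a maximum of $1$-Lipschitz functions for $\Delta$, so it lies in $\Scal_f$ by Lemma~\ref{lem: metric}. Also, $\psi_b$ equals $r/4$ in $M(b)$ rounds. Khintchine's inequality $\E|\sum_t\eps_tz_t|\ge\|z\|_2/\sqrt2$ now gives
\[
\Rad\ge\sum_b\E\Big(\sum_t\eps_t\psi_b(x_t)\Big)_+\ge\frac r{12}\sum_b\sqrt{M(b)}~.
\]
By the greedy choice, $m_t(r/4)\le M(t)\le M(b)$ for $t\in Q_b$. Therefore
\[
\sum_b\frac{|Q_b|}{\sqrt{M(b)}}\le F(r/4)\le\frac{4\Gamma}r~.
\]
Each $Q_b$ has $\Delta$-diameter at most $2r$. By \eqref{eq: partition} and the Cauchy--Schwarz inequality,
\[
\big(2rF(2r)\big)^2\le16r^2\Big(\sum_b\sqrt{M(b)}\Big)\Big(\sum_b\frac{|Q_b|}{\sqrt{M(b)}}\Big)\le768\,\Rad\,\Gamma~.
\]
Taking the supremum over $r$ gives $\Gamma\le768\,\Rad$. Since $F(a)\le\min\{n,\Gamma/a\}$, \eqref{eq: C by F} yields $\Ccal(f)\le18(1+\Gamma\log n)\lesssim\Rad\log n$. \qed

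\subsection{Proof of Theorem~\ref{thm: price}}

Let $n=m^2$ and $y_t=(1+\eps_t)/2$, with independent uniform signs $\eps_t$. Divide the rounds into $m$ phases of length $m$. Call a phase \emph{lucky} if its signs sum to at least $\frac12\sqrt{m\log m}$. By the Berry--Esseen theorem, this has probability $p\ge m^{-1/4}$ for large $m$. Let $\ell$ be the number of lucky phases.

Each phase repeats a single instance, chosen by binary search. Start with the candidates $\{2^{-u}:u=1,\dots,2^m-1\}$, and always use the median candidate. After a lucky phase keep only the smaller candidates, and after an unlucky phase only the larger ones. The $m$ instances are distinct, and every lucky instance exceeds every unlucky one. Let $x^*$ be the smallest lucky instance, or $1$ if there is none, and let $f(x):=\mathbf 1[x\ge x^*]$.

Every learner has expected loss $n/2$, so
\[
\E\,\Reg(f)=\E\sum_t\eps_tf(x_t)\ge\tfrac12\,p\,m^{3/2}\sqrt{\log m}~.
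\]
For $x\le x^*/2$ we have $\omega_f(x,r)\le2r/x^*$. So for $a\le1$, the interval $[0,ax^*/2]$ has $\Delta$-diameter at most $a$. At most $\ell+\log_2(2/a)$ phases use an instance outside this interval. By \eqref{eq: partition},
\[
F(a)\le2m+2\sqrt m\,\big(\ell+\log_2(2/a)\big)~.
\]
Now \eqref{eq: C by F} gives $\E\,\Ccal(f)\lesssim m+pm^{3/2}\lesssim pm^{3/2}$. This proves the first inequality, and the second follows from Theorem~\ref{thm: lower}. \qed

\subsection{Proof of Corollary~\ref{cor: iid}}

The rule used in round $t$ is independent of $(X_t,Y_t)$, so
\begin{equation}\label{eq: otb}
\E L_\Dcal(\widehat f)-L_\Dcal(f)=\E\,\Reg(f)/n~.
\end{equation}
Apply \eqref{eq: layer} with $z_i=\omega_f(X_t,\rho(X_t,X_i))$, for which $z_{(k)}=\omega_f(X_t,\rho_k(t))$. Given $X_t=x$, the count $Z=\#\{i<t:z_i\le a\}$ is binomial with parameters $t-1$ and $p=p_f(x,a)$. Thus $\E(1+Z)^{-1}\le1/(tp)$, and Jensen's inequality gives $\E(1+Z)^{-1/2}\le\min\{1,(tp)^{-1/2}\}$. The average of this bound over $t\le n$ is at most $2\min\{1,(np)^{-1/2}\}$. Integrating over $x$ and $a$ bounds $\E\,\Ccal(f)/n$, and Theorem~\ref{thm: upper} completes the proof. \qed

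\subsection{Proof of Theorem~\ref{thm: minimax}}

Throughout this proof, distances and balls refer to the metric $H\rho^\beta$. The slope of $f$ in this metric is $\Lambda_f^\beta/H$, and we write $\lambda_t$ for its value at $x_t$.

We first prove \eqref{eq: lagrange}. It implies $V_n\lesssim R_n$ directly, and $nE_n\lesssim R_n$ through \eqref{eq: otb}. Since $P$ is nonincreasing, we may round $s$ up and assume $s=2^{-J}$.

\paragraph{The tree.}
We maintain a forest with levels $0,\dots,J$. A node $v$ at level $j$ has a center $z_v$ and a radius $r_v=2^{-j}$. When $x_t$ arrives, find a node $v$ of the largest possible level $j$ with $x_t\in B(z_v,r_v)$. Attach below it a chain of new nodes centered at $x_t$, at levels $j+1,\dots,J$. If there is no such $v$, start the chain at a new root. The \emph{path} of round $t$ consists of the resulting level-$J$ node and its ancestors.

Distinct centers at level $j$ are more than $2^{-j}$ apart. A child of $v$ has its center in $B(z_v,r_v)$. Hence $B(z_v,2r_v)$ contains the centers of all descendants of $v$, and all instances whose paths pass through $v$.

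\paragraph{Competing with a pruning.}
We describe a subroutine with a parameter $\sigma>0$, for linear losses $p\mapsto\xi_tp$ with $|\xi_t|\le1$. Each node stores a point $(w,u)$ of the triangle $|u|\le w\le1$, initially $(0,0)$. Going up the current path, node $v$ receives a value $p'$ from its child, with $p'=0$ at level $J$, and passes on
\[
p_v:=(1-w)p'+u\in[-1,1]~.
\]
The output $p(t)$ is the value at the root. Each node on the path then takes a projected gradient step on $\xi_tp_v$, as a function of its own $(w,u)$, with step size $\eta_v=\sigma/r_v$.

Online gradient descent with step size $\eta$, started at the origin, has regret at most $\|z\|^2/(2\eta)+\frac\eta2\sum_t\|\nabla_t\|^2$ against a feasible point $z$ \citep{zinkevich03}. Here $\|\nabla_t\|^2\le2$. Sum over the $n_v$ rounds that visit $v$, and compare with $(0,0)$ and with $(1,h)$, where $|h|\le1$:
\[
\sum\xi_t(p_v-p')\le\eta_vn_v~,\qquad\sum\xi_t(p_v-h)\le\frac1{\eta_v}+\eta_vn_v~.
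\]
Let $T$ be a \emph{cut}, that is, a set of nodes meeting every path exactly once. Let $v(t)$ be its node on the path of round $t$, and let $h:T\to[-1,1]$. Use the second inequality on $T$ and the first on all strict ancestors of $T$. The left-hand sides telescope, and step sizes halve on the way up, so
\begin{equation}\label{eq: cut}
\sum_t\xi_t\big(p(t)-h(v(t))\big)\le\frac1\sigma\sum_{v\in T}r_v+2\sigma\sum_t\frac1{r_{v(t)}}~.
\end{equation}

\paragraph{The upper bound.}
Run copies $k=0,\dots,J$ of the subroutine, with $\sigma_k=s2^{-k/2}$ and outputs $p^k(t)$. Predict $\widetilde y_t=\sum_k2^{1-k}p^k(t)$, clipped to $[0,1]$, and give $\xi_t=\mathrm{sign}(\widetilde y_t-y_t)$ to every copy. A round takes $O(n\log n)$ operations.

Call $v$ \emph{$k$-flat} if the values of $f$ on $B(z_v,3r_v)$ differ by at most $2^{-k}$. Let $v_k(t)$ be the first node on the path of round $t$, starting from the root, that is $k$-flat or has level $J$. These nodes form a cut $T_k$, which lies at or below $T_{k-1}$. We bound the two sums in \eqref{eq: cut} for this cut.

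If $v=v_k(t)$ has a parent $u$, then $u$ is not $k$-flat. Since $B(z_u,3r_u)\subseteq B(x_t,10r_v)$, we get $2^{-k}<20\lambda_tr_v$. Roots have radius $1$. In either case,
\begin{equation}\label{eq: radius}
1/r_{v_k(t)}\le20\cdot2^k(1+\lambda_t)~.
\end{equation}
Next, let $v,v'\in T_k$ with $r_{v'}\le r_v/4$, and let $u$ be the parent of $v'$. The node $v$ is above level $J$, so it is $k$-flat. If $z_{v'}\in B(z_v,r_v)$, then
\[
B(z_u,3r_u)\subseteq B(z_v,r_v+4r_u)\subseteq B(z_v,3r_v)~.
\]
This would make $u$ $k$-flat, contradicting $v'\in T_k$. Together with the separation within a level, this shows that the even levels of $T_k$ form a weighted $s$-packing, and so do the odd levels. Therefore
\begin{equation}\label{eq: packing}
\sum_{v\in T_k}r_v\le2P(s)~.
\end{equation}

Put $f_k(t):=f(z_{v_k(t)})$ and $f_{-1}:=0$. The quantity $2^{k-1}(f_k(t)-f_{k-1}(t))$ depends only on $v_k(t)$. It lies in $[-1,1]$, because for $k\ge1$ the node $v_{k-1}(t)$ either is $(k-1)$-flat or equals $v_k(t)$. Also $|f(x_t)-f_J(t)|\le2s(1+\lambda_t)$, because $v_J(t)$ is $J$-flat or has radius $s$. Combining \eqref{eq: linearize} with Eqs.~(\ref{eq: cut})--(\ref{eq: packing}),
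\[
\Reg(f)\le2s\sum_t(1+\lambda_t)+\sum_{k=0}^J2^{-k/2}\Big(\frac{4P(s)}s+80s\sum_t(1+\lambda_t)\Big)~.
\]
This proves \eqref{eq: lagrange}.

\paragraph{The lower bounds.}
As in \citet{hkk23a}, we place the spare mass at a point far from a packing. The set $I=\{s\in[n^{-1/2},1]:P(s)\ge ns^2\}$ contains $n^{-1/2}$. Choose $s\in I$ with $2s>\sup I$. Either $2s>1$ or $P(2s)<4ns^2$, and in both cases $R_n\le4ns$.

Take a weighted $s$-packing of total radius at least $ns^2/2$. By the assumption on the diameter, there are two points at distance at least $1/2$. For one of them, call it $a_0$, the packing points at distance at least $1/4$ from $a_0$ carry at least half of the total radius. Every radius is at most $1\le ns^2$, so among these points there is a subfamily $(a_i,r_i)_{i\ge1}$ with
\[
ns^2/4\le\sum_ir_i\le ns^2~.
\]
Let $n_i:=\lfloor(r_i/s)^2\rfloor\ge1$. Then $\sum_in_i\le\sum_in_i/r_i\le n$, and $\sum_i\sqrt{n_i}\gtrsim ns$. Consider the sequence that repeats each $a_i$ exactly $n_i$ times and fills the remaining rounds with $a_0$. For a binary vector $b$, define
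\[
f_b(x):=\frac1{16}\sum_ib_i\Big(1-\frac{8H\rho(x,a_i)^\beta}{r_i}\Big)_+~.
\]
The bumps have disjoint supports, all at distance at least $1/8$ from $a_0$. The slope of $f_b$ is at most $1/(2r_i)$ at $a_i$ and at most $1/2$ at $a_0$. So every $f_b$ lies in $\Hol^\beta_H(\Omega,\mu_n)$, and Khintchine's inequality gives
\[
V_n\ge\Rad(\{f_b\}_b)\gtrsim\sum_i\sqrt{n_i}\gtrsim R_n~.
\]

For $E_n$ we use Assouad's method, with marginal $\mu=\mu_n$ and uniformly random $b$. Let $\kappa_i=1/(4\sqrt{n_i})$. At $a_0$ set $Y=0$. At $a_i$ let $Y\in\{0,1/16\}$ equal $b_i/16$ with probability $\frac12+\kappa_i$. Clipping $\widehat f$ to $[0,1/16]$ does not increase its risk, and after clipping,
\[
L_\Dcal(\widehat f)-L_\Dcal(f_b)\ge\sum_i\frac{2n_i\kappa_i}n\,\Big|\widehat f(a_i)-\frac{b_i}{16}\Big|~.
\]
The laws of the sample under two vectors that differ only in $b_i$ have Kullback--Leibler divergence at most $16n_i\kappa_i^2=1$. By Pinsker's inequality their total variation distance is at most $2^{-1/2}$, so $\E|\widehat f(a_i)-b_i/16|\ge(1-2^{-1/2})/32$. Hence $nE_n\gtrsim\sum_i\sqrt{n_i}\gtrsim R_n$. \qed

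\end{document}
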